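\documentclass[11pt,journal,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Pathwise Proof of Terminal Convergence for Schr\"odinger--F\"ollmer Sampling with Fixed-Proposal Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ren, He, and Ouyang proved that the likelihood-free Schr\"odinger--F\"ollmer sampler with sample reuse converges to the posterior in the quadratic Wasserstein distance whenever the posterior has a finite second moment.
The difficult step is the convergence of the Euler scheme up to time one, where the drift is singular.
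We give a short deterministic proof of this step.
Along a fixed Brownian path, the singular linear part of the drift contracts the error by exactly the factor needed to absorb the local error, so one induction covers the whole time grid.
The argument recovers the full theorem under the original assumptions and also gives almost sure convergence, uniformly over the grid points.
We add a short proof of the companion error bound for the sampler that draws new samples at each step.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study a diffusion-based sampler for a Bayesian posterior $\pi$ whose likelihood is accessible only through simulation.
Schr\"odinger--F\"ollmer sampling (SFS) \cite{huang} discretizes a diffusion that starts at the origin and has the target law at time one.
In the version with sample reuse of Ren, He, and Ouyang \cite{rho}, one set of $M$ weighted points $Z_1,\ldots,Z_M\in\R^d$ supplies the drift at all states and times.
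The diffusion is then
\begin{equation}
 \mathrm dX_t=\frac{\bar z(X_t,t)-X_t}{1-t}\,\mathrm dt+\mathrm dB_t,
 \qquad X_0=0,
 \label{eq:intro_sde}
\end{equation}
where $B$ is a standard Brownian motion and $\bar z(x,t)$ is a weighted mean of the $Z_i$.
Their main theorem \cite[Theorem~IV.2]{rho} states that the Euler scheme for \eqref{eq:intro_sde} converges in the quadratic Wasserstein distance $W_2$, first to the weighted empirical measure as the grid is refined, and then to $\pi$ as $M\to\infty$.
The first limit is the delicate one, because the Lipschitz constant of the drift can grow like $(1-t)^{-2}$.

Other analyses of SFS up to time one concern targets with a density.
Huang et~al.~\cite{huang} work with a Lipschitz drift, Endo and Nakano \cite{endo} with a bounded drift, and Kaneko and Nakano \cite{kaneko} with finite relative Fisher information.
Sun \cite{sun} allows a reused data set, but regularizes the target with a Gaussian component and lets the sample size grow as the step decreases.
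These results do not give the first limit above, in which the target has finite support.

The only earlier proof of that limit known to us is \cite[Lemma~B.2]{rho}.
It cuts the time interval at $1-\varepsilon$.
Before the cut, it derives a mean-square bound from It\^o's formula, the It\^o isometry, and Gronwall's inequality.
After the cut, it introduces a good event, estimates its probability by the inequalities of Markov and Doob, and confines the iterates to a ball by Abel summation and induction.
The two parts are joined by letting first the mesh and then $\varepsilon$ tend to zero.

Our proof uses several known ingredients.
From \cite{rho} we take the form of the Euler step as a convex combination, the exponential decay of the weights near a sample point, and the law-of-large-numbers argument for $M\to\infty$.
The same decay underlies studies of memorization in diffusion models \cite{baptista,liu}.
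The description of the diffusion as a mixture of Brownian bridges goes back to F\"ollmer \cite{follmer}.
Localizing the Euler scheme around a fixed solution path is classical \cite{gyongy}.
Our one-step identity is the variation-of-constants formula behind exponential integrators \cite{hochbruck}, which is also used in solvers for diffusion models \cite{zhang}.
Each of these steps is proved below, and no result of \cite{rho} is assumed.
The paper makes two contributions.
\begin{itemize}
 \item \textbf{A pathwise proof for sample reuse.}
 Theorem~\ref{thm:reuse} contains all of \cite[Theorem~IV.2]{rho}.
 Its discretization step is one deterministic recursion on the whole grid, with no time cutoff for the scheme, no stochastic integral, and no probability estimate.
 The recursion also yields almost sure convergence at all grid points.

 \item \textbf{A shorter proof for new samples at each step.}
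 Theorem~\ref{thm:fresh} implies the other terminal result of that paper, \cite[Theorem~IV.1]{rho}.
 Here the method remains the usual synchronous coupling.
 The saving is that the growth bound for the drift, its extension to time one, and the moment bound for the diffusion are not needed.
\end{itemize}

Section~\ref{sec:problem} defines the sampler, Section~\ref{sec:theory} states the results and explains the recursion, and Section~\ref{sec:conclusion} discusses their scope.
The proofs are in Appendices~\ref{app:reuse} and~\ref{app:fresh}.

\section{Problem setting}
\label{sec:problem}

\subsection{The diffusion and its time discretization}

Write $\varphi_s$ for the density of $\mathcal N(0,sI_d)$, and $\varphi=\varphi_1$.
Let $\nu$ be a probability measure on $\R^d$ with $\int e^{a\|z\|}\nu(\mathrm dz)<\infty$ for every $a>0$.
For $0\le t<1$, put
\begin{equation}
 H(x,t)=\int\frac{\varphi_{1-t}(z-x)}{\varphi(z)}\,\nu(\mathrm dz),
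 \qquad
 \mu_{x,t}(\mathrm dz)=\frac{\varphi_{1-t}(z-x)}{\varphi(z)H(x,t)}\,\nu(\mathrm dz),
 \label{eq:tilt}
\end{equation}
and let $\bar z(x,t)$ be the mean of the probability measure $\mu_{x,t}$.
The exponential moments justify differentiation under the integral sign.
Thus $H$ is smooth and positive, $\partial_tH+\frac12\Delta H=0$, and
\begin{equation}
 b(x,t):=\nabla_x\log H(x,t)=\frac{\bar z(x,t)-x}{1-t},
 \qquad
 \nabla_x\bar z(x,t)=\frac{\Cov(\mu_{x,t})}{1-t}.
 \label{eq:drift}
\end{equation}
The SFS diffusion with target $\nu$ is the solution of
\begin{equation}
 X_t=\int_0^tb(X_u,u)\,\mathrm du+B_t,\qquad 0\le t<1.
 \label{eq:sde}
\end{equation}
A grid $0=t_0<\cdots<t_K=1$ has steps $\Delta t_k=t_{k+1}-t_k$ and mesh $h=\max_k\Delta t_k$.
The Euler scheme with drift $\widehat b$ is
\begin{equation}
 \widetilde X_{t_{k+1}}=\widetilde X_{t_k}
 +\Delta t_k\,\widehat b(\widetilde X_{t_k},t_k)+B_{t_{k+1}}-B_{t_k},
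 \qquad\widetilde X_0=0.
 \label{eq:euler}
\end{equation}

\subsection{Likelihood-free SFS with sample reuse}

The posterior is determined by a prior density $\pi_0$, a simulator law $p(\mathrm d\xi\mid x)$, and a measurable weight $\psi\ge0$ through
\[
 \pi(x)=\frac{\pi_0(x)L(x)}{\mathcal Z},\qquad
 L(x)=\int\psi(x,\xi)\,p(\mathrm d\xi\mid x),\qquad
 \mathcal Z=\int\pi_0(x)L(x)\,\mathrm dx.
\]
Fix a proposal density $q$ that is positive almost everywhere on $\{\pi_0L>0\}$.
For a sample set $\mathcal B_M=\{(Z_i,\xi_i)\}_{i=1}^M$, independent of $B$, put
\[
 v_i=\frac{\pi_0(Z_i)\psi(Z_i,\xi_i)}{q(Z_i)},\qquad
 c_i=\frac{v_i}{\varphi(Z_i)},\qquad
 \nu_M=\frac{\sum_{i=1}^Mv_i\delta_{Z_i}}{\sum_{i=1}^Mv_i},
\]
where $\nu_M$ is defined when the denominator is positive.
For $\nu=\nu_M$, the definition \eqref{eq:tilt} becomes
\begin{equation}
 \mu_{x,t}=\sum_{i=1}^Mw_i(x,t)\delta_{Z_i},\qquad
 w_i(x,t)=\frac{c_i\varphi_{1-t}(Z_i-x)}{\sum_jc_j\varphi_{1-t}(Z_j-x)}.
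 \label{eq:weights}
\end{equation}
The corresponding drift \eqref{eq:drift} is the estimator $\widehat b_{M,q}$ of \cite{rho}.
We write $X^M$ for the solution of \eqref{eq:sde} with this drift, and $\widetilde X^{M,h}$ for the scheme \eqref{eq:euler} with $\widehat b=\widehat b_{M,q}$.

\section{Error and convergence analysis}
\label{sec:theory}

\subsection{Terminal convergence with sample reuse}

Below, $h\downarrow0$ refers to an arbitrary sequence of deterministic grids whose mesh tends to zero.

\begin{theorem}
\label{thm:reuse}
\emph{(i) Fixed samples.}
Let $0\le c_i<\infty$ for all $i$, and let $\sum_iv_i>0$.
Equation \eqref{eq:sde} with drift $\widehat b_{M,q}$ has a unique strong solution $X^M$ on $[0,1)$.
This solution has a continuous extension to $t=1$, with $\mathcal L(X_1^M\mid\mathcal B_M)=\nu_M$.
As $h\downarrow0$,
\begin{gather}
 \max_{0\le k\le K}\|\widetilde X^{M,h}_{t_k}-X^M_{t_k}\|\longrightarrow0
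 \quad\text{almost surely},
 \label{eq:pathwise}\\
 W_2\bigl(\mathcal L(\widetilde X_1^{M,h}\mid\mathcal B_M),\nu_M\bigr)\longrightarrow0.
 \label{eq:fixed}
\end{gather}

\emph{(ii) Increasing sample size.}
Let $0<\mathcal Z<\infty$ and $\int\|z\|^2\pi(z)\,\mathrm dz<\infty$, and let $\mathcal B_M$ be the first $M$ terms of an iid sequence with law $q(z)\,\mathrm dz\,p(\mathrm d\xi\mid z)$.
With probability one, $\sum_{i\le M}v_i>0$ for all large $M$, and
\begin{equation}
 \lim_{M\to\infty}W_2(\nu_M,\pi)=0,
 \qquad
 \lim_{M\to\infty}\lim_{h\downarrow0}
 W_2\bigl(\mathcal L(\widetilde X_1^{M,h}\mid\mathcal B_M),\pi\bigr)=0.
 \label{eq:iterated}
\end{equation}
In addition, some deterministic sequence of uniform grids, with $h_M=1/K_M\downarrow0$, satisfies
\begin{equation}
 W_2\bigl(\mathcal L(\widetilde X_1^{M,h_M}\mid\mathcal B_M),\pi\bigr)\longrightarrow0
 \quad\text{almost surely}.
 \label{eq:diagonal}
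\end{equation}
\end{theorem}

Apart from \eqref{eq:pathwise}, this is \cite[Theorem~IV.2]{rho}.
The proof in Appendix~\ref{app:reuse} fixes one Brownian path and sets $\alpha_k=\Delta t_k/(1-t_k)\in(0,1]$.
As long as the error $e_k$ at time $t_k$ is small, it satisfies
\begin{equation}
 e_{k+1}\le(1-\alpha_k+\Gamma\Delta t_k)\,e_k+\alpha_k\,\omega(h),
 \label{eq:recursion}
\end{equation}
where $\Gamma$ is a constant and $\omega$ is a modulus of continuity, both determined by the samples and the path.
Adding up the local errors $\alpha_k\omega(h)$ would fail, since $\sum_k\alpha_k$ can be arbitrarily large for a given mesh.
However, the same $\alpha_k$ is subtracted in the first term.
The two occurrences cancel in the induction and leave $e_k\le e^{\Gamma t_k}\omega(h)$, whatever the shape of the grid.

\subsection{Terminal error with new samples at each step}

In this subsection, $b$ is the drift \eqref{eq:drift} for $\nu=\pi$, and the grid is uniform with $h=1/K$.
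The scheme \eqref{eq:euler} uses a random estimate $\widehat b=\widehat b_m$ of $b$, computed from $m$ new samples at each step.

\begin{theorem}
\label{thm:fresh}
Let $V=-\log(\pi/\varphi)$ be of class $C^2$, with $-\kappa I_d\preceq\nabla^2V\preceq\lambda_+I_d$ for some $0\le\kappa<1$ and $\lambda_+\ge0$.
Assume that
\begin{equation}
 \E\|\widehat b_m(\widetilde X_{t_k},t_k)-b(\widetilde X_{t_k},t_k)\|^2
 \le\frac{\rho(t_k)d}{m},\qquad 0\le k<K,
 \label{eq:mse}
\end{equation}
and that $\Lambda_h=h\sum_{k<K}\rho(t_k)$ is finite.
With $\ell=\max\{\lambda_+,\kappa/(1-\kappa)\}$,
\[
 W_2\bigl(\mathcal L(\widetilde X_1),\pi\bigr)
 \le e^{\ell}\Bigl(\ell\sqrt d\,h+\sqrt{d\Lambda_h/m}\Bigr).
\]
\end{theorem}

The conditional mean-square assumption of \cite[Theorem~IV.1]{rho} implies \eqref{eq:mse}.
Since $h\le\sqrt h$, that theorem follows with the constant $e^\ell\max\{1,\ell\}$.
The order $h$ comes from summing the local errors as a martingale, a device we take from \cite[Lemma~3.3]{sun}.

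\section{Conclusion}
\label{sec:conclusion}

Convergence of SFS with sample reuse up to time one follows from the deterministic inequality \eqref{eq:recursion}.
Randomness enters only to identify the terminal law, to pass from paths to $W_2$, and to let the sample size grow.
The constants in the pathwise bound depend on the Brownian path and on the spacing and weights of the samples.
As in \cite{rho}, we therefore obtain neither a rate in \eqref{eq:fixed} nor an explicit choice of $h_M$ in \eqref{eq:diagonal}.

\appendices

\section{Proof of Theorem~\ref{thm:reuse}}
\label{app:reuse}

Lemma~\ref{lem:bridge} is the classical identification of the diffusion.
Lemmas~\ref{lem:tube} and~\ref{lem:euler} are deterministic and contain the whole analysis of the scheme.

\begin{lemma}
\label{lem:bridge}
Let $\nu$ and $b$ be as in \eqref{eq:tilt} and \eqref{eq:drift}, with $\nabla_xb$ bounded on $\R^d\times[0,T]$ for each $T<1$.
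Then \eqref{eq:sde} has a unique strong solution, the limit $X_1=\lim_{t\uparrow1}X_t$ exists almost surely, and $X_1\sim\nu$.
\end{lemma}

\begin{proof}
For each continuous driving path, Picard iteration gives exactly one solution of \eqref{eq:sde}, as a measurable and nonanticipating function of that path.
This proves strong existence and uniqueness, and shows that all solutions have the same law.
It remains to exhibit one solution with the stated endpoint.

Let $Y$ be the coordinate process on $C([0,1];\R^d)$, let $\mathbb P^z$ be the law of the Brownian bridge from $0$ to $z$, and set $\mathbb P_*=\int\mathbb P^z\,\nu(\mathrm dz)$.
Under $\mathbb P_*$, the process $Y$ is continuous on $[0,1]$ and $Y_1\sim\nu$.
On $\sigma(Y_u:u\le t)$ with $t<1$, the law $\mathbb P^z$ has density $\varphi_{1-t}(z-Y_t)/\varphi(z)$ with respect to Wiener measure, so $\mathbb P_*$ has density $H(Y_t,t)$.
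By It\^o's formula, $\mathrm dH(Y_t,t)=H(Y_t,t)\,b(Y_t,t)^\top\mathrm dY_t$.
Girsanov's theorem \cite[Section~3.5]{karatzas} now shows that $Y_t-\int_0^tb(Y_u,u)\,\mathrm du$ is a Brownian motion on $[0,1)$ under $\mathbb P_*$.
\end{proof}

For the next two lemmas, fix samples as in part~(i), take $\nu=\nu_M$, and drop the superscripts $M$ and $h$.
Fix also continuous paths $B,X:[0,1]\to\R^d$ that start at zero and satisfy \eqref{eq:sde}, with $X_1=Z_j$ for some $j$ such that $c_j>0$.
Let $R=\max_i\|Z_i\|$.

\begin{lemma}
\label{lem:tube}
There are $r,\Gamma>0$ such that
\begin{equation}
 \sum_{i=1}^Mw_i(x,t)\|Z_i-X_1\|^2\le\Gamma(1-t)^2
 \qquad\text{whenever }0\le t<1\text{ and }\|x-X_t\|\le r.
 \label{eq:tube}
\end{equation}
\end{lemma}

\begin{proof}
Choose $r>0$ so that $\|Z_i-Z_j\|\ge5r$ whenever $Z_i\ne Z_j$, and $T<1$ so that $\|X_t-Z_j\|\le r$ for $t\ge T$.
If $t\ge T$, $\|x-X_t\|\le r$, and $Z_i\ne Z_j$, then $\|x-Z_j\|\le2r$ and $\|x-Z_i\|\ge3r$.
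By \eqref{eq:weights},
\[
 w_i(x,t)\le\frac{w_i(x,t)}{w_j(x,t)}
 \le\frac{c_i}{c_j}\exp\Bigl(-\frac{5r^2}{2(1-t)}\Bigr),
\]
which is at most a constant times $(1-t)^2$.
For $t<T$, the left side of \eqref{eq:tube} is at most $4R^2$, while $(1-t)^2\ge(1-T)^2$.
\end{proof}

\begin{lemma}
\label{lem:euler}
The function $g_t=\bar z(X_t,t)-B_t$ is uniformly continuous on $[0,1)$.
If $\omega$ denotes its modulus of continuity, then every grid with $e^\Gamma\omega(h)\le r$ satisfies
\[
 \max_{0\le k\le K}\|\widetilde X_{t_k}-X_{t_k}\|\le e^\Gamma\omega(h).
\]
\end{lemma}

\begin{proof}
The left side of \eqref{eq:tube} equals $\|\bar z(x,t)-X_1\|^2+\operatorname{tr}\Cov(\mu_{x,t})$.
The bound on the first term gives $\bar z(X_t,t)\to X_1$ as $t\uparrow1$, so $g$ extends continuously to $[0,1]$.
The bound on the second term, together with \eqref{eq:drift} and the mean value inequality, gives
\begin{equation}
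 \|\bar z(x,t)-\bar z(X_t,t)\|\le\Gamma(1-t)\|x-X_t\|
 \qquad\text{whenever }\|x-X_t\|\le r.
 \label{eq:lipschitz}
\end{equation}

Next we compare one step of the two paths.
By \eqref{eq:drift} and \eqref{eq:euler},
\begin{equation}
 \widetilde X_{t_{k+1}}=(1-\alpha_k)\widetilde X_{t_k}
 +\alpha_k\bar z(\widetilde X_{t_k},t_k)+B_{t_{k+1}}-B_{t_k},
 \qquad\alpha_k=\frac{\Delta t_k}{1-t_k}.
 \label{eq:euler_step}
\end{equation}
The function $U=X-B$ solves $U_t'=(g_t-U_t)/(1-t)$ on $[0,1)$, and hence
\[
 \frac{\mathrm d}{\mathrm dt}\,\frac{U_t-g_{t_k}}{1-t}=\frac{g_t-g_{t_k}}{(1-t)^2}.
\]
For $t_k\le t<t_{k+1}$, integration over $[t_k,t]$ and multiplication by $1-t$ yield
\[
 \Bigl\|U_t-g_{t_k}-\frac{1-t}{1-t_k}(U_{t_k}-g_{t_k})\Bigr\|
 \le(1-t)\int_{t_k}^t\frac{\omega(h)}{(1-u)^2}\,\mathrm du
 =\frac{t-t_k}{1-t_k}\,\omega(h).
\]
Let $t\uparrow t_{k+1}$, which is allowed also when $t_{k+1}=1$, and substitute the definitions of $U$ and $g$.
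The result is
\begin{equation}
 X_{t_{k+1}}=(1-\alpha_k)X_{t_k}+\alpha_k\bar z(X_{t_k},t_k)
 +B_{t_{k+1}}-B_{t_k}+\theta_k,
 \qquad\|\theta_k\|\le\alpha_k\omega(h).
 \label{eq:exact_step}
\end{equation}

Finally, put $e_k=\|\widetilde X_{t_k}-X_{t_k}\|$.
We show by induction that $e_k\le e^{\Gamma t_k}\omega(h)$, starting from $e_0=0$.
If the claim holds for some $k<K$, then $e_k\le r$ and \eqref{eq:lipschitz} applies.
Subtracting \eqref{eq:exact_step} from \eqref{eq:euler_step}, and using $\alpha_k\le1$ and $\alpha_k(1-t_k)=\Delta t_k$, we obtain
\[
 e_{k+1}\le(1-\alpha_k+\Gamma\Delta t_k)e_k+\alpha_k\omega(h)
 \le(1+\Gamma\Delta t_k)\,e^{\Gamma t_k}\omega(h)
 \le e^{\Gamma t_{k+1}}\omega(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
(i) Fix the samples.
By \eqref{eq:drift}, $\|\nabla_x\widehat b_{M,q}\|_{\mathrm{op}}\le(1-t)^{-1}+R^2(1-t)^{-2}$, so Lemma~\ref{lem:bridge} gives the assertions about $X^M$.
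In particular, $X_1^M$ is almost surely an atom of $\nu_M$, and Lemma~\ref{lem:euler} gives \eqref{eq:pathwise}.
Since $\alpha_{K-1}=1$ and $\|\bar z\|\le R$, the last step in \eqref{eq:euler_step} shows that
\[
 \|\widetilde X_1^{M,h}-X_1^M\|\le2R+2\sup_{t\le1}\|B_t\|.
\]
The right side is square integrable and does not depend on the grid.
Dominated convergence gives $\E[\|\widetilde X_1^{M,h}-X_1^M\|^2\mid\mathcal B_M]\to0$, which implies \eqref{eq:fixed}.

(ii) For measurable $f\ge0$, Tonelli's theorem and the support condition on $q$ give $\E[v_1f(Z_1)]=\mathcal Z\int f\,\mathrm d\pi$.
Apply the strong law of large numbers with $f=1$, with $f=\|\cdot\|^2$, and with the indicators of the orthants $(-\infty,a]$, $a\in\mathbb Q^d$.
Almost surely, $M^{-1}\sum_{i\le M}v_i\to\mathcal Z>0$, the measures $\nu_M$ converge weakly to $\pi$, and their second moments converge to that of $\pi$.
The last two properties together are equivalent to $W_2(\nu_M,\pi)\to0$ \cite[Theorem~6.9]{villani}.
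By \eqref{eq:fixed} and the triangle inequality, the inner limit in \eqref{eq:iterated} equals $W_2(\nu_M,\pi)$, so \eqref{eq:iterated} holds.

Let $D_{M,K}$ be the distance in \eqref{eq:fixed} for the uniform grid with $K$ steps, set to zero if $\sum_{i\le M}v_i=0$.
For each $M$, part~(i) gives $D_{M,K}\to0$ almost surely as $K\to\infty$.
We may therefore choose integers $K_1<K_2<\cdots$ with $\E\min\{1,D_{M,K_M}\}\le2^{-M}$.
Then $\sum_M\min\{1,D_{M,K_M}\}$ is almost surely finite, so $D_{M,K_M}\to0$.
The triangle inequality gives \eqref{eq:diagonal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:fresh}}
\label{app:fresh}

We use the Cram\'er--Rao and Brascamp--Lieb inequalities in the following form \cite[Lemma~2]{chewi}.
If a probability measure $\mu$ has density proportional to $e^{-\mathcal U}$, where $\mathcal U\in C^2(\R^d)$ and $aI_d\preceq\nabla^2\mathcal U\preceq AI_d$ with $a>0$, then
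\begin{equation}
 A^{-1}I_d\preceq\Cov(\mu)\preceq a^{-1}I_d.
 \label{eq:covariance}
\end{equation}
The same two inequalities are used to bound the Jacobian of the F\"ollmer flow in \cite{dai}.

\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
Since $\kappa<1$, the measure $\pi$ is strongly log-concave and has all exponential moments.
Write $\tau=1-t$.
The measure $\mu_{x,t}$ has potential $V(z)+\|z-x\|^2/(2\tau)$, so \eqref{eq:covariance} applies with $a=\tau^{-1}-\kappa$ and $A=\tau^{-1}+\lambda_+$.
By \eqref{eq:drift},
\[
 -\frac{\lambda_+}{1+\lambda_+\tau}I_d
 \preceq\nabla_xb(x,t)=\frac{\Cov(\mu_{x,t})-\tau I_d}{\tau^2}
 \preceq\frac{\kappa}{1-\kappa\tau}I_d.
\]
Hence $b(\cdot,t)$ is $\ell$-Lipschitz for all $t<1$, and Lemma~\ref{lem:bridge} gives $X_1\sim\pi$.

The backward heat equation for $H$ implies $\partial_tb+\frac12\Delta b+(\nabla_xb)b=0$.
Thus $\beta_t=b(X_t,t)$ satisfies $\mathrm d\beta_t=\nabla_xb(X_t,t)\,\mathrm dB_t$, and it is a martingale on $[0,1)$ with $\E\|\beta_t-\beta_u\|^2\le d\ell^2|t-u|$.
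The local errors $\mathcal R_k=\int_{t_k}^{t_{k+1}}(\beta_u-\beta_{t_k})\,\mathrm du$, $0\le k<K$, are therefore martingale differences with $\E\|\mathcal R_k\|^2\le d\ell^2h^3$.
By orthogonality, $\|\sum_{k<n}\mathcal R_k\|_{L^2}\le\ell\sqrt d\,h$ for $n\le K$.

Equation \eqref{eq:sde} extends to $t=1$ by continuity.
Subtracting the summed form of \eqref{eq:euler} from it gives
\[
 X_{t_n}-\widetilde X_{t_n}
 =\sum_{k<n}\mathcal R_k
 +h\sum_{k<n}\bigl[b(X_{t_k},t_k)-\widehat b_m(\widetilde X_{t_k},t_k)\bigr].
\]
Set $\epsilon_n=\|X_{t_n}-\widetilde X_{t_n}\|_{L^2}$.
By \eqref{eq:mse}, the Lipschitz bound, and $h\sum_{k<K}\sqrt{\rho(t_k)}\le\sqrt{\Lambda_h}$,
\[
 \epsilon_n\le\ell\sqrt d\,h+\sqrt{d\Lambda_h/m}+\ell h\sum_{k<n}\epsilon_k.
\]
The discrete Gronwall inequality gives $\epsilon_K\le e^\ell(\ell\sqrt d\,h+\sqrt{d\Lambda_h/m})$, and $W_2(\mathcal L(\widetilde X_1),\pi)\le\epsilon_K$.
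\end{proof}

\end{document}
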